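# Sharp Guarantees for Eigenvalue Correction on Incomplete Data: An Eigenvector Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue correction estimates an inner product matrix from incomplete data by keeping the eigenvectors of the pairwise estimate and restoring the true spectrum. This is a projection onto a non-convex set, so it need not reduce the error, and its existing guarantee covers only i.i.d. entries. We prove that it reduces the error for all standardized data with bounded spectrum, including data with correlated features or samples. With $n$ samples, $d\approx cn$ features and missing rate $r$, the squared Frobenius error is asymptotically multiplied by at most
$$1-\frac{r}{(2-r)\max\{c,1\}}.$$
For $n\ge d$ this constant is sharp, and no other choice of eigenvalues has a better worst case. On every such dataset, the squared error is also within a factor 2 of optimal nonlinear shrinkage. Without standardization, correction can do harm at every missing rate: for Gaussian samples it can multiply the squared error by nearly $2/(2-r)$.

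## CCS Concepts

• **Mathematics of computing** → *Multivariate statistics*; • **Information systems** → *Similarity measures*.

## Keywords

Eigenvalue Correction, Incomplete Data, Eigenvector Overlap, Minimax Optimality

## 1 Introduction

Similarity search relies on the matrix $S^*$ of inner products between samples. When features are missing, each inner product can be estimated from the features that both samples retain. The resulting matrix $S^o$ is noisy, and two families of methods repair it through its spectrum.

**Similarity calibration** [2, 3] projects $S^o$ onto a convex set containing $S^*$, such as the positive semi-definite (PSD) cone. By convexity it never increases the error, although it may change very little.

**Eigenvalue correction**, introduced by Yu, Zeng, Mao and Li [1], replaces the eigenvalues of $S^o$ by estimates of those of $S^*$. For general data the estimates come from a complete reference sample. The method performs well in their experiments, but its justification has two gaps. **(1) No Convexity:** The correct spectrum can make a matrix worse. If $S^*=\mathrm{Diag}(1,0)$ and $S^o=\mathrm{Diag}(0.49,0.51)$, restoring it nearly quadruples the squared error. **(2) No Correlation:** The error bound in [1] assumes i.i.d. entries, for which the correction is affine. In general the error depends on how missingness moves the eigenvectors.

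We therefore grant the method the exact spectrum and ask:

> **Q1.** *When does restoring the true eigenvalues bring $S^o$ closer to $S^*$?*
> **Q2.** *How much better could any other eigenvalues be?*

We obtain the following answers.

• **Universal Improvement:** Correction reduces the error on standardized data by an explicit factor that does not depend on the spectrum (Theorem 4). When feature variances differ, it can increase the error (Theorem 7).

• **Optimality:** For $n\ge d$, the true eigenvalues are minimax among all choices of eigenvalues (Theorem 5). For every aspect ratio, they lose at most a factor 2 against the best shrinkage rule for the dataset at hand (Theorem 6).

**Notations.** We write $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. Limits are taken as $n\to\infty$, with $d/n\to c\in(0,\infty)$ and $r\in(0,1)$ fixed. "With high probability" means with probability tending to one. Throughout,
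$$p=1-r,\qquad t=r/p,\qquad \theta=t/c,\qquad \kappa=c-1,\qquad \ell=\min\{1,c\}.$$

## 2 Preliminaries

### 2.1 Estimators and Data

Let $X\in\mathbb R^{d\times n}$ and $S^*=X^\top X/d$. Entries are missing completely at random (MCAR): the observation mask $\Omega$ has i.i.d. Bernoulli$(p)$ entries and is independent of $X$. The entry $S^o_{jk}$ is the average of $x_{ij}x_{ik}$ over the features $i$ observed in both samples, or zero if there are none. With eigenvalues in decreasing order, write
$$S^o=U\,\mathrm{Diag}(\lambda_i^o)\,U^\top,\qquad \hat S=U\,\mathrm{Diag}(\lambda_i^*)\,U^\top,\qquad U=[u_1,\dots,u_n].$$

**Definition (Standardized Data).** *A sequence of data matrices is standardized if, for some constant $K$,*
$$\|S^*\|\le K\qquad\text{and}\qquad\|X\circ X-\mathbf 1\mathbf 1^\top\|=o(n).$$
*For random data, these conditions are required in probability.*

The second condition says that squared entries average to one over every large block. It holds for every $\pm1$ matrix. It also holds in the separable model of [1] when each feature has variance one (Proposition 8). The definition assumes no independence.

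### 2.2 Limitations of Existing Guarantees

**(1) Eigenvalue Gaps:** Mangoubi and Vishnoi [4] and Lai and Mangoubi [5] use matrix diffusions to bound the error of imposing a prescribed spectrum after Gaussian noise. They need consecutive eigenvalues or singular values to be separated by about the norm of the noise, which is impossible in our regime.

**(2) Unspecified Constants:** Those bounds hold up to constant factors, as do the nonasymptotic PCA bounds of Reiß and Wahl [6] and the minimax calibration rates of Yu and Ma [3]. Here $\hat S$ and $S^o$ typically have errors of the same order, so the constant decides Q1.

**(3) Different Targets:** Spectral limits under missingness [7, 8] describe eigenvalues. Nonlinear shrinkage theory [9, 10] finds the eigenvalues with the least error. Neither compares $\hat S$ with $S^o$.

## 3 Eigenvalue Correction for Standardized Data

We first describe the eigenvectors of $S^o$ (Section 3.1) and bound the energy they lose (Section 3.2). This gives the error bound (Section 3.3), whose optimality we then examine (Section 3.4).

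### 3.1 Eigenvector Overlaps

The *overlap measure* of symmetric $n\times n$ matrices $A,A'$ is the probability measure $\gamma$ on $\mathbb R^2$ with $\iint f(x)h(y)\,d\gamma=\frac1n\mathrm{tr}f(A)h(A')$. Call a probability measure $\mu$ on $[0,K]$ *admissible* if $\mu\{0\}\ge1-\ell$. These are the possible limiting spectral distributions (LSDs) of $Z^\top Z$ for $Z\in\mathbb R^{d\times n}$ with $\|Z\|^2\le K$.

**Lemma 1 (Overlaps under Gaussian Noise [11, 12]).** *Let $Z$ be deterministic with $\|Z\|^2\le K$, and let $Z^\top Z$ have LSD $\mu$. Let $Y=Z+\sqrt\tau G$, where $G$ has i.i.d. $\mathcal N(0,1/n)$ entries. The overlap measure of $Z^\top Z$ and $Y^\top Y$ converges weakly in probability to a compactly supported measure $\gamma_\tau$, with marginals $\mu$ and $\nu_\tau$. For $z\in\mathbb C^+$ and continuous $f$,*
$$\iint\frac{f(x)}{z-y}\,d\gamma_\tau=\int\frac{b\,f(x)}{\omega-x}\,d\mu,\tag{1}$$
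*where $g=g_\tau(z)=\int\frac{d\nu_\tau(y)}{z-y}$, $b=1-\tau g$ and $\omega=zb^2-\kappa\tau b$.*

A standard interpolation, given in Appendix A.2, transfers this to missing data.

**Lemma 2 (Overlaps under Missingness).** *Let $X$ be deterministic and standardized, and let $S^*$ have LSD $\mu$. Then $\int x\,d\mu=1$, and the overlap measure of $S^*$ and $S^o+tI$ converges weakly in probability to $\gamma_\theta$. Its second moments also converge, and*
$$\tfrac1n\|S^o-S^*\|_F^2\xrightarrow{P}2\theta+c\theta^2.$$

### 3.2 Energy Lost by the Leading Eigenvectors

Let $Q$ be the nonincreasing quantile function of $\mu$. For $m\in(0,\ell)$, choose $y_m>0$ with $\nu_\theta(y_m,\infty)=m$, which Appendix A.1 shows is possible. Set
$$\mathcal E(m)=\int_0^mQ-\iint x\,\mathbf 1\{y>y_m\}\,d\gamma_\theta,$$
and extend $\mathcal E$ continuously to $[0,\ell]$. This is the limit of $\frac1n\sum_{i\le mn}(\lambda_i^*-u_i^\top S^*u_i)$, the energy lost by using the leading eigenvectors of $S^o$.

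Call $\mu$ *regular* if $\mu=(1-\ell)\delta_0+\rho(x)dx$, where $\rho$ is Lipschitz on $\mathbb R$ and positive exactly on $(0,K)$. Regular measures are weakly dense among admissible ones. The next theorem is our central inequality, proven in Appendix A.3.

**Theorem 3 (Gap-Free Energy Bound).** *For regular $\mu$, there is a function $\mathcal K$ with $\int_0^K\mathcal K\le\theta^2/2$ such that, for every $s\in(0,K)$,*
$$\mathcal E\big(\mu(s,\infty)\big)\le\theta\,\mathcal C(s)+\kappa_+\mathcal K(s),\qquad\mathcal C(s)=\iint_{x>s>x'}\frac{x+x'}{x-x'}\,d\mu(x)\,d\mu(x').$$

The term $\theta\,\mathcal C(s)$ is what perturbation theory predicts for infinitesimal noise. For $n\ge d$ we have $\kappa_+=0$, so this prediction is an upper bound at *every* missing rate, with constant one and no eigenvalue gap. The proof follows a quantile as the noise grows and shows that the departures from the prediction have a favorable sign. It is guided by Matytsin's description of eigenvalue flow as a fluid with negative cubic pressure [13].

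### 3.3 Error Bound

Integrating over $s$ cancels the denominator $x-x'$ and answers Q1. The proof is in Appendix A.4.

**Theorem 4 (Universal Error Reduction).** *For standardized data under MCAR,*
$$\|\hat S-S^*\|_F^2\le\big(\eta^2+o_P(1)\big)\|S^o-S^*\|_F^2,\qquad\eta^2=1-\frac r{(2-r)\max\{c,1\}}.$$

**Remark.** *For i.i.d. entries, [1, Theorem 4] gives the squared factor $1-r^2/(2cp+1+p^2)$. Ours is smaller for every $c\le1$, although it covers far more data. At $c=1$ and $r=0.8$, the two factors are $5/9$ and $1/3$.*

### 3.4 Optimality Analysis

We first compare $\hat S$ with arbitrary eigenvalues, which may be chosen with knowledge of $S^*$. The proof is in Appendix A.5.

**Theorem 5 (Minimax Optimality).** *For every $c$, $r$ and $\varepsilon>0$, there are standardized $\pm1$ data such that, with high probability,*
$$\min_{\Lambda\ \mathrm{diagonal}}\|U\Lambda U^\top-S^*\|_F^2\ge\Big(1-\frac r{2-r}-\varepsilon\Big)\|S^o-S^*\|_F^2.$$
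*Hence, for $c\le1$, the constant in Theorem 4 is sharp, and $\hat S$ is asymptotically minimax among estimators that keep the eigenvectors of $S^o$.*

Shrinkage can do better on an individual dataset, but only by a bounded amount (Appendix A.6).

**Theorem 6 (Comparison with Optimal Shrinkage).** *For standardized data under MCAR and every fixed $L_0$,*
$$\|\hat S-S^*\|_F^2\le2\inf_{\mathrm{Lip}(f)\le L_0}\|f(S^o)-S^*\|_F^2+o_P(n).$$

A factor 2 for matching a distribution is familiar from the perception–distortion tradeoff [15, 16]. The work here lies in proving that the optimal shrinkage function preserves the order of the eigenvalues.

**Remark.** *The constant 2 cannot be lowered. For i.i.d. Gaussian entries and $c\ge1$, the estimate $I+a(S^o-I)$ has squared error $n[(1-a)^2+a^2(p^{-2}-1)]/c+o_P(n)$. By [1, Theorem 3], $\hat S$ corresponds to $a=p$. Its ratio to the choice $a=p^2$ is $2/(2-r)$, which tends to 2 as $r\to1$.*

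## 4 Eigenvalue Correction for Non-Standardized Data

Missingness inflates a direction carried by one large feature. It barely affects a direction spread over many small features. The two directions can therefore change order, and correction then gives each the eigenvalue of the other. Appendix A.7 turns this into a counterexample.

**Theorem 7 (Correction Can Increase the Error).** *For every $c$, $r$ and $\varepsilon>0$, there are covariance matrices $\Sigma$ of bounded norm such that i.i.d. $\mathcal N(0,\Sigma)$ samples satisfy, with high probability,*
$$\|\hat S-S^*\|_F^2\ge\Big(1+\frac r{2-r}-\varepsilon\Big)\|S^o-S^*\|_F^2.$$

The example also shows that the affine relation between $\lambda_i^o$ and $\lambda_i^*$ in [1, Theorem 5] can fail for correlated features. We do not use that relation.

## 5 Extension

### 5.1 Extension to a Reference Sample

Algorithm 2 of [1] keeps the top $k$ eigenvalues of $S^o$ and takes the others from an independent complete sample of size $n$. Our guarantees carry over to it (Appendix A.8).

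**Proposition 8 (Separable Data).** *Let $x_j=\Sigma^{1/2}z_j$, where $\mathrm{Diag}(\Sigma)=I$ and $\|\Sigma\|$ is bounded. Let the coordinates of the $z_j$ be i.i.d. from a fixed law with mean 0, variance 1 and finite eighth moment. Then $X$ is standardized. For $k=o(n)$, the output of that algorithm is within $o_P(\sqrt n)$ of $\hat S$ in Frobenius norm, so it satisfies Theorems 4 and 6.*

### 5.2 Comparison with Similarity Calibration

Let $S^o_+$ be the nearest PSD matrix to $S^o$. When $c<1/5$, correction beats it on every standardized dataset (Appendix A.9).

**Proposition 9 (Advantage over Calibration).** *For standardized data under MCAR with $c\le1$,*
$$\|S^o_+-S^*\|_F^2-\|\hat S-S^*\|_F^2\ge t^2(c^{-1}-5)\,n-o_P(n).$$

## 6 Conclusion

On standardized data, restoring the true spectrum asymptotically reduces the error, is minimax for $n\ge d$, and stays within a factor 2 of optimal shrinkage. With unequal feature variances it can be worse than doing nothing. Our results assume MCAR and a bounded spectrum. We have not determined the best constant for $d>n$, or the largest possible harm in Theorem 7.

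## A Proof

In the results for standardized data, conditioning and passing to subsequences let us assume that $X$ is deterministic and that $S^*$ has an LSD $\mu$. Write
$$Z=X/\sqrt d,\qquad Y=\Omega\circ Z/p=Z+W,\qquad A=Y^\top Y,\qquad H=X\circ X-\mathbf 1\mathbf 1^\top.$$
The entries of $W$ are independent and centered, with variances $tx_{ij}^2/d$.

For symmetric matrices, $\|f(A)-f(A')\|_F\le\mathrm{Lip}(f)\|A-A'\|_F$. Hence perturbations of Frobenius norm $o(\sqrt n)$ do not affect limiting overlap measures. Taking $Z$ diagonal in Lemma 1, the same inequality shows that $\gamma_\tau$ is weakly continuous in $(\mu,\tau)$.

### A.1 Consequences of Lemma 1

Put $J=J_\tau(z)=\kappa g+zg^2$. Equation (1) gives $g_0(\omega)=g/b$. Since $b/g=1/g-\tau$ lies in $\mathbb C^+$, so does $\omega$. Substitution gives
$$J_\tau(z)=J_0(\omega),\qquad\omega g_0(\omega)=zg-\tau J,\qquad\tau\omega g_0(\omega)=zb-\kappa\tau-\omega.\tag{2}$$
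As $\mu$ lives on $[0,\infty)$, we have $\mathrm{Im}(\omega g_0(\omega))\le0$. Therefore
$$\mathrm{Im}(zg)\le\tau\,\mathrm{Im}J,\qquad\mathrm{Im}\,\omega\ge\mathrm{Im}(zb).\tag{3}$$

*Evolution.* With $B=1+\tau g_0(\omega)$, we have $z=\omega B^2+\kappa\tau B$ and $g=g_0(\omega)/B$. For large $z$ the first relation is smoothly invertible. At fixed $\omega$, we get $dz/d\tau=\kappa+2zg$ and $dg/d\tau=-g^2$. Thus
$$\partial_\tau g=-(\kappa+2zg)\partial_zg-g^2=-\partial_zJ.\tag{4}$$
The time-integrated form of (4) extends to all of $\mathbb C^+$ by analytic continuation, and so (4) does too.

*Atoms.* Let $\tau>0$. As $z$ approaches an atom of $\nu_\tau$ vertically, $g\to\infty$ and $g_0(\omega)\to-1/\tau$. So $\omega=b(zb-\kappa\tau)$ stays bounded, which forces $zb\to\kappa\tau$. The atom must then be at $0$, with mass $-\kappa$. Together with the rank bound, this shows that $\nu_\tau\{0\}=1-\ell$ and that there are no other atoms.

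### A.2 Proof of Lemma 2

Since $\|H\|=o(n)$, we have $\max x_{ij}^2=o(n)$ and $\sum x_{ij}^2\sim nd$. In particular $\int x\,d\mu=1$.

*Step 1: normalization.* Let $\tilde S=A-r\,\mathrm{Diag}(A)$, so that $\mathbb E\tilde S=S^*$. By Hoeffding's inequality for the numbers of shared features,
$$S^o_{jk}=(1+o_P(1))\tilde S_{jk}\quad\text{uniformly in }j,k.\tag{5}$$
Summing variances,
$$\mathbb E\|\tilde S-S^*\|_F^2\le(p^{-2}-1)d^{-2}\|(X\circ X)\mathbf 1\|^2=(2\theta+c\theta^2+o(1))\,n.\tag{6}$$
Also
$$\mathbb E\|\mathrm{Diag}(A)-I/p\|_F^2\le Cd^{-2}\Big(\|H^\top\mathbf 1\|^2+\sum x_{ij}^4\Big)=o(n).$$
So $S^o$, $\tilde S$ and $A-tI$ are within $o_P(\sqrt n)$ of one another in Frobenius norm.

*Step 2: Gaussian comparison.* Fix $\zeta\in\mathbb C^+$ and a continuous $f$. Define
$$R=\Big(\zeta-\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}\Big)^{-1},\qquad F=\begin{pmatrix}0&0\\0&f(S^*)\end{pmatrix},$$
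and $\varphi(Y)=\frac1n\mathrm{tr}(FR)=\frac\zeta n\mathrm{tr}\,f(S^*)(\zeta^2-A)^{-1}$. The first three derivatives of $\varphi$ in any entry are uniformly $O(1/n)$. The Efron–Stein inequality therefore gives $\mathrm{Var}\,\varphi=O(1/n)$.

Let $W'$ be independent with i.i.d. $\mathcal N(0,t/d)$ entries. Taylor expansion in $W$ and Gaussian integration by parts in $W'$ give
$$\frac{\partial}{\partial s}\mathbb E\varphi\big(Z+\sqrt sW+\sqrt{1-s}\,W'\big)=\frac t{2d}\sum_{i,j}H_{ij}\,\mathbb E\partial_{ij}^2\varphi+O\Big(\frac1n\sum_{i,j}\mathbb E|W_{ij}|^3\Big).$$
The remainder is $O(\max|x_{ij}|/\sqrt d)=o(1)$. With $N=RFR$, and with $i,j$ indexing the two blocks,
$$\partial_{ij}^2\varphi=\tfrac2n(N_{ii}R_{jj}+N_{jj}R_{ii}+2N_{ij}R_{ij}).$$
The first two products, summed against $H_{ij}$, are $O(n\|H\|)$. So is the third, by $|H_{ij}|\le\|H\|$ and Cauchy–Schwarz. The derivative in $s$ is thus uniformly $o(1)$, and Lemma 1 gives weak convergence.

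*Step 3: second moments.* Computing in the Gaussian model gives $\iint(y-t-x)^2d\gamma_\theta=2\theta+c\theta^2$. By weak convergence, this is an asymptotic lower bound in probability for $\frac1n\|\tilde S-S^*\|_F^2$. By (6), it is also an asymptotic upper bound for the expectation. Convergence in probability follows. Since $x$ is bounded, all second moments converge. □

### A.3 Proof of Theorem 3

Fix $s\in(0,K)$ and $m=\mu(s,\infty)\in(0,\ell)$.

*Step 1: a smoothed quantile.* Fix a real $z_0$ to the right of the supports of all $\nu_\tau$ with $\tau\le\theta$. For $z=\lambda+i\epsilon\in\mathbb C^+$, define
$$I[F]=-\frac1\pi\mathrm{Im}\int_z^{z_0}F,\qquad\vartheta(y)=\frac1\pi\arg(z-y).$$
Inside $I[\cdot]$, the letter $z$ denotes the integration variable. The function $\vartheta$ is the Poisson smoothing of $\mathbf 1\{y>\lambda\}$, and
$$I\Big[\frac1{z-y}\Big]=\vartheta(y),\qquad I\Big[\frac1{(z-y)(z-y')}\Big]=\frac{\vartheta(y)-\vartheta(y')}{y-y'}\ge0.\tag{7}$$
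Also $I[F']=\frac1\pi\mathrm{Im}F(\lambda+i\epsilon)$ whenever $F(z_0)$ is real.

Define $\lambda(\tau)$ by $I[g_\tau]=m$. This is a $C^1$ function, because $\partial_\lambda I[g]=\frac1\pi\mathrm{Im}\,g<0$. We have $\nu_\tau(0,\infty)=\ell>m$ for each $\tau$, and $\nu_\tau$ is weakly continuous. By compactness, $\lambda(\tau)$ stays in a compact subset of $(0,\infty)$ for $\tau\le\theta$ and small $\epsilon$.

Let $g_\rho$ be the Stieltjes transform of $\rho$. It is bounded because $\rho$ is Lipschitz. For either sign of $\kappa$, $J_0=|\kappa|g_\rho+zg_\rho^2$, which is bounded on $\mathbb C^+$. By (2), $J_\tau$ is bounded too. Hence $g$ is uniformly bounded at $\lambda(\tau)+i\epsilon$. All error terms below are uniform in $\tau$.

At that point write $g=h-iv$ and $V=\kappa+2\lambda h$. Cauchy–Schwarz gives $v\ge\epsilon|g|^2$. Equations (4) and (3) give
$$\dot\lambda=\frac{\mathrm{Im}J}{\mathrm{Im}\,g}=V-\epsilon\,\frac{h^2-v^2}v,\qquad(\lambda-\tau V)\,v\ge-O(\epsilon).\tag{8}$$
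In particular, $|\dot\lambda-V|\le1$ and $v|\dot\lambda-V|=O(\epsilon)$.

*Step 2: a transport identity.* Let $\Phi(\tau,z,g)$ and $P(\tau,z,g)$ be analytic, real at $z_0$, and related by $P_g=(\kappa+2zg)\Phi_g$. Subscripts denote partial derivatives. By (4),
$$\frac d{d\tau}I[\Phi]=I[\Phi_\tau+P_z-g^2\Phi_g]+\frac1\pi\mathrm{Im}(\dot\lambda\Phi-P).\tag{9}$$
Suppose that $\Phi$ is a real polynomial and $P=\int_0^gP_g\,dg$. By (8), replacing $(\dot\lambda,z)$ by $(V,\lambda)$ in the last term costs $O(\epsilon)$. The function $V\Phi-P$ is then real at $g=h$, and its $g$-derivative is $2\lambda(h-g)\Phi_g$. So the last term equals
$$\frac{2\lambda}\pi\int_0^vu\,\mathrm{Im}\,\Phi_g(\lambda,h-iu)\,du+O(\epsilon).$$
Apply this to
$$a_1=I[zg],\qquad a_2=I[\kappa g+zg^2],\qquad a_3=I[\kappa g^2+\tfrac23zg^3].$$
With $\Pi=4\lambda v^3/(3\pi)\ge0$, we obtain a closed system:
$$\dot a_1=a_2+O(\epsilon),\qquad\dot a_2=a_3-\lambda\Pi+O(\epsilon),\qquad\dot a_3=-V\Pi+O(\epsilon).\tag{10}$$

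*Step 3: the captured energy.* At time $\theta$, equation (1) gives $\iint\frac x{z-y}d\gamma_\theta=\omega g-b$. Expanding $\omega g-b$ in powers of $g$ and using (7),
$$\iint x\,\vartheta(y)\,d\gamma_\theta=\Big(a_1-2\theta a_2+\tfrac32\theta^2a_3\Big)(\theta)+c\theta m-\tfrac\kappa2\theta^2I[g_\theta^2]+O(\epsilon).$$
When (10) is integrated, $a_3(0)$ cancels from the bracket, which becomes
$$a_1(0)-\theta a_2(0)+\int_0^\theta\Pi\,\Big[\big(\theta+\tfrac\tau2\big)(\lambda-\tau V)+\tfrac\tau2\lambda\Big]d\tau+O(\epsilon).$$
By (8), the integral is at least $-O(\epsilon)$.

Now let $\epsilon\to0$. Then $\lambda(0)\to s$ and $a_1(0)\to\int_0^mQ$. Taking $\vartheta$ at time $0$,
$$a_2(0)-cm=I[zg_0^2-g_0]=\iint\frac{x+x'}2\,\frac{\vartheta(x)-\vartheta(x')}{x-x'}\,d\mu\,d\mu=\int\mathcal C\,d\vartheta\to\mathcal C(s),$$
since $\mathcal C$ is bounded and is continuous at $s$. Every limit point of $\lambda(\theta)$ is a valid choice of $y_m$. Therefore
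$$\mathcal E(m)\le\theta\,\mathcal C(s)+\limsup_{\epsilon\to0}\tfrac\kappa2\theta^2I[g_\theta^2].\tag{11}$$
By (7), $I[g_\theta^2]\ge0$. This proves the theorem for $\kappa\le0$.

*Step 4: the case $\kappa>0$.* Put $\delta=\theta-\tau$ and
$$\Phi=\frac2{\delta^2}\big(\delta g-\log(1+\delta g)\big),\qquad\Psi=\frac2\delta(g^2-\Phi),\qquad P=\kappa\Phi+z\Psi.$$
Then $\Phi=g^2$ at $\tau=\theta$. Moreover, $\Phi_g=2g/(1+\delta g)$, $\Psi_g=2g\Phi_g$, and $\Phi_\tau+\Psi-g^2\Phi_g=0$. So only the last term of (9) remains.

Write $1+\delta g=\varrho e^{-i\beta}$ with $0<\beta<\pi$. Then $\mathrm{Im}\,\Phi=2(\beta-\delta v)/\delta^2$, and
$$\mathrm{Im}(\dot\lambda\Phi-P)=\frac{4\lambda\varrho}{\delta^3}(\beta\cos\beta-\sin\beta)+(\dot\lambda-V)\,\mathrm{Im}\,\Phi-\epsilon\,\mathrm{Re}\,\Psi.$$
The first term is nonpositive. If $\delta|g|\le\frac12$, power series show that $\mathrm{Im}\,\Phi=O(v)$ and $\Psi=O(1)$, so the other two terms are $O(\epsilon)$.

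If $\delta|g|>\frac12$, then $\delta$ and $|g|$ are bounded below. The second term equals
$$\frac{2\epsilon}{\delta^2}\Big(-\frac{h^2\beta}v+v\beta+\delta(h^2-v^2)\Big)\le O(\epsilon).$$
The third is $O(\epsilon\log(1/\epsilon))$, because $\varrho\ge\delta\epsilon|g|^2$. Integrating in $\tau$ gives
$$\tfrac12\theta^2I[g_\theta^2]\le I[\theta g_0-\log(1+\theta g_0)]+o(1),$$
where the right side is evaluated at $\lambda(0)$.

The function $\log(1+\theta g_0)$ has imaginary part in $(-\pi,0)$ on $\mathbb C^+$, vanishes at infinity, and is real outside $[-\theta,K]$. It is therefore the Stieltjes transform of a density $0\le\chi\le1$ on that interval. Expansion at infinity gives $\int x\chi=\theta\int x\,d\mu-\theta^2/2$. The right side above tends to
$$\mathcal K(s):=\theta\mu(s,\infty)-\int_s^\infty\chi.$$
Finally, $\int_0^K\mathcal K=\theta\int x\,d\mu-\int x_+\chi\le\theta^2/2$. Inserting this bound for $I[g_\theta^2]$ in (11) completes the proof. □

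### A.4 Proof of Theorem 4

Let $\mu_n$ be the empirical spectral distribution of $S^*$. Let $\mathcal E_n(k/n)=\frac1n\sum_{i\le k}(\lambda_i^*-u_i^\top S^*u_i)$, interpolated linearly. These functions are $K$-Lipschitz. By Lemma 2 and the absence of positive atoms, $\mathcal E_n\to\mathcal E$ uniformly on $[0,\ell]$ in probability. Since $\|\hat S\|_F=\|S^*\|_F$,
$$\frac1n\|\hat S-S^*\|_F^2=\frac2n\sum_i\lambda_i^*(\lambda_i^*-u_i^\top S^*u_i)=2\int_0^K\mathcal E_n\big(\mu_n(s,\infty)\big)ds.$$
This converges in probability to $\mathrm{Err}(\mu):=2\int_0^K\mathcal E(\mu(s,\infty))\,ds$. The same argument, using continuity of $\gamma_\theta$, shows that $\mathrm{Err}$ is weakly continuous on admissible measures.

By Fubini's theorem, $\int_0^K\mathcal C=\iint_{x>x'}(x+x')\,d\mu\,d\mu\le\int x\,d\mu$. Theorem 3 gives
$$\mathrm{Err}(\mu)\le2\theta\int x\,d\mu+\kappa_+\theta^2\tag{12}$$
for regular $\mu$, and density extends this to all admissible $\mu$. The theorem follows from Lemma 2, because $(2\theta+\kappa_+\theta^2)/(2\theta+c\theta^2)=\eta^2$. □

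### A.5 Proof of Theorem 5

Fix a large integer $a$. Take $k=\lfloor cn/a\rfloor$ features with i.i.d. uniform signs, and repeat each $a$ times. By the Bai–Yin theorem [17], the $k$ nonzero singular values of $Z$ lie in $[\sigma_-,\sigma_+]$ with high probability, where $\sigma_\pm=\sqrt{a/c}\pm2$. Thus $X$ is standardized. Also $\|W\|\le C$ with high probability, for a constant $C$ independent of $a$ [18, Theorem 4.4.5].

Clip the eigenvalues of $S^o+tI$ to $[0,(\sigma_++C)^2]$, and call the result $A'$. This interval contains the spectrum of $A$, so $\|A'-A\|_F=o_P(\sqrt n)$. Every $T=U\Lambda U^\top$ commutes with $A'$. Hence
$$\|[A',S^*]\|_F=\|[A',S^*-T]\|_F\le(\sigma_++C)^2\|S^*-T\|_F.$$
Let $P$ project onto the range of $S^*$. Then
$$\|[A,S^*]\|_F\ge\sqrt2\,\sigma_-^2\|PAP^\perp\|_F,\qquad PAP^\perp=Z^\top WP^\perp+PW^\top WP^\perp.$$
The last matrix has Frobenius norm at most $C^2\sqrt k$. Given $X$, the quadratic form $\|Z^\top WP^\perp\|_F^2$ has mean $tn(n-k)/d$ and variance $O_a(1)$. Consequently, uniformly in $\Lambda$,
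$$\frac{\|S^*-T\|_F}{\sqrt n}\ge\frac{\sqrt2\,\sigma_-^2}{(\sigma_++C)^2}\Big(\sqrt{\theta(1-c/a)}-C^2\sqrt{c/a}\Big)-o_P(1).$$
The main term tends to $\sqrt{2\theta}$ as $a\to\infty$. Finally, $2\theta/(2\theta+c\theta^2)=1-r/(2-r)$. □

### A.6 Proof of Theorem 6

Let $\mu$ be regular, and let $\xi(y)=\mathbb E[x\mid y]$ under $\gamma_\theta$. We first show that $\xi$ is nondecreasing, by following the boundary values of $\omega$ in the manner of Biane [14].

*Step 1: conditional laws.* Since $J_\theta$ is bounded, $\nu_\theta$ has a density on $(0,\infty)$. For $\nu_\theta$-almost every $y>0$, the value $w=\omega(y+i0)$ exists, and it lies in $\mathbb C^+$ by (3). Put
$$u=\mathrm{Re}\,w,\qquad R=|w|^2,\qquad q(x)=|w-x|^2,\qquad l=y|b|^2.$$
Stieltjes inversion in (1) gives
$$\gamma_\theta(dx\mid y)=\theta\,\frac{l+x}{q(x)}\,\mu(dx).\tag{13}$$

*Step 2: the boundary curve.* Let $\alpha=|\kappa|\theta$ and $b^+=1-\theta\big(g-(1-\ell)/z\big)$. For either sign of $\kappa$, equation (1) rearranges to $b^+=1/B(\omega)$ and $z=\mathcal Z(\omega)$, where now
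$$B(w)=1+\theta g_\rho(w),\qquad\mathcal Z(w)=wB^2+\alpha B.$$
For $w\in\mathbb C^+$, set $M_j=\theta\int x^j\rho/q$ and $L=(1-M_1)/M_0$. Then $B=M_0(L+\bar w)$, and
$$\mathrm{Im}\,\mathcal Z=\mathrm{Im}\,w\cdot\big[(1-M_1)^2-RM_0^2-\alpha M_0\big].\tag{14}$$
Where (14) vanishes, $L^2=R+\alpha/M_0$ and $\mathcal Z=L|B|^2$. So our boundary values have $L\ge|w|$ and lie on the curve
$$\Gamma=\{w\in\mathbb C^+:\Theta(w)=1\},\qquad\Theta=M_1+\sqrt{RM_0^2+\alpha M_0}.$$

The function $\Theta$ has negative derivative in $\arg w$. On the real axis it is infinite on $(0,K)$ and decreasing on $[K,\infty)$. Moreover,
$$\Theta(-a)=\theta\int\frac\rho{x+a}+\frac\alpha{a+\sqrt{a^2+\alpha/M_0}}$$
decreases in $a>0$. The radii $a$ with $\Theta(-a)<1<\Theta(a)$ therefore form an interval, and $\Gamma$ is a single smooth arc parametrized by $R$.

On $\Gamma$, the derivative of (14) in $\arg w$ is positive, which means $\mathrm{Re}(w\mathcal Z')>0$. Along $\Gamma$ we have $d\log|w|=\mathrm{Re}\big(1/(w\mathcal Z')\big)\,d\mathcal Z$. So $y=\mathcal Z$ increases with $R$.

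*Step 3: monotonicity along $\Gamma$.* Let $\tilde\xi=LM_1+M_2$. If $\kappa\ge0$, then $l=L$ and $\xi=\tilde\xi$. If $\kappa<0$, then $w=ybb^+$ gives $l=R/L$, so $\xi=\tilde\xi-\alpha M_1/(1-M_1)$.

Let $s_j=\theta\int x^j\rho/q^2$ and $\bar x=M_1/M_0$. Moments on $[0,\infty)$ are log-convex, so
$$D_0=s_0s_2-s_1^2,\qquad D_1=s_1s_3-s_2^2,\qquad D_2=s_0s_3-s_1s_2$$
are nonnegative. We have $M_j=s_{j+2}-2us_{j+1}+Rs_j$, and hence
$$s_1M_1-s_2M_0=D_1-RD_0.\tag{15}$$
Let a prime now denote differentiation in the direction
$$R'=2Ls_2+(R+L^2)s_1>0,\qquad2u'=L^2s_0+2(L+u)s_1-s_2.$$
From $M_j'=2u's_{j+1}-R's_j$ we find
$$M_0'=-2LD_0-s_1M_0,\quad M_1'=L^2D_0+D_1-s_1M_1,\quad M_2'=L^2D_2+2(L+u)D_1-s_2M_1.$$
By (15), $2LM_1'+(R+L^2)M_0'+R'M_0=0$. So the bracket in (14) has zero derivative, and the direction is tangent to $\Gamma$. Using (15) again,
$$\tilde\xi'=M_2'+(L-\bar x)M_1'-L\bar xM_0'=L^2D_2+(3L+2u)D_1+\big[L^3+(L^2-R)\bar x\big]D_0\ge0.$$

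For $\kappa<0$, note that $M_1'=L^2D_0-|s_2-ws_1|^2\le L^2D_0$. Since $1/M_0=L+\bar x$,
$$\Big(\frac{\alpha M_1}{1-M_1}\Big)'\le\frac{\alpha D_0}{M_0^2}=(L^2-R)(L+\bar x)D_0.$$
Thus $\xi'\ge RLD_0\ge0$ in this case too.

*Step 4: the atom at zero.* Let $\kappa<0$. Multiply (1) by $z$ and let $z\uparrow0$ along the negative axis. Then $zb\to-\alpha$, and $\omega=zbb^+\to-a_*$ for some $a_*>0$. This limit is finite because the atom has positive mass. We obtain
$$\gamma_\theta(dx\mid0)=\frac{\theta\,\mu(dx)}{x+a_*}.$$
The density (13) minus this one integrates to zero and has the sign of
$$(l+a_*+2u)\,x+la_*-R.$$
A negative slope would force $la_*>R$. That gives $l+a_*>2|w|\ge-2u$, a contradiction. So the difference vanishes or changes sign from negative to positive, and $\xi(y)\ge\xi(0)$.

*Step 5: the factor 2.* Let $\bar\xi$ be $\xi$ composed with the nonincreasing quantile function of $\nu_\theta$. By Steps 2–4 it is nonincreasing. The function $m\mapsto\int_0^m(Q-\bar\xi)$ extends $\mathcal E$ to $[0,1]$ and vanishes at both ends. It is nonnegative, because the integral of $x$ over an event of probability $m$ is at most $\int_0^mQ$. Integration by parts gives $\int\bar\xi(Q-\bar\xi)\ge0$. Hence
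$$\mathrm{Err}(\mu)=2\int Q(Q-\bar\xi)\le2\int(Q^2-\bar\xi^2)=2\iint(x-\xi(y))^2d\gamma_\theta.$$

It follows that $\mathrm{Err}(\mu)\le2\iint(x-f(y))^2d\gamma_\theta$ for every bounded continuous $f$. By continuity, this holds for all admissible $\mu$. In the theorem we may clip $f$ to $[0,K]$, which only reduces its error. The weak convergence in Lemma 2 is uniform over the resulting bounded Lipschitz integrands, and the theorem follows. □

### A.7 Proof of Theorem 7

Fix $\beta\in(1,1/p)$, a large integer $a$ and a small $\delta>0$, and let $k=\lfloor\delta n\rfloor$. A sample is built from independent standard Gaussians $z_i,z_i'$ with $i\le k$. Its features are the $z_i$, then $a$ copies of each $\sqrt{\beta/a}\,z_i'$, then zeros. Thus $\|\Sigma\|=\beta$.

Let $e_i,e_i'\in\mathbb R^n$ list the values of $z_i/\sqrt n$ and $z_i'/\sqrt n$ over the samples. After masking and division by $p$, the vector $e_i$ becomes $e_i+\sqrt tf_{i0}$, and copy $j$ of $e_i'$ becomes $e_i'+\sqrt tf_{ij}$. Writing $v^{\otimes2}=vv^\top$,
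$$\frac dnS^*=\sum_i\big(e_i^{\otimes2}+\beta e_i'^{\otimes2}\big),\qquad\frac dnA=\sum_i\Big[(e_i+\sqrt tf_{i0})^{\otimes2}+\frac\beta a\sum_{j=1}^a(e_i'+\sqrt tf_{ij})^{\otimes2}\Big].$$

Stack the $(a+3)k$ vectors $e_i,e_i',f_{ij}$ as rows. After scaling by $\sqrt n$, the columns are independent, isotropic and sub-Gaussian. By [18, Theorem 4.6.1], with high probability the matrix is within $O_{a,r}(\sqrt\delta)$ in operator norm of one with orthonormal rows. Passing to these rows changes both sums by $O_{a,r}(\sqrt{\delta k})$ in Frobenius norm.

For orthonormal rows, the terms involving $f_{ij}$ with $j\ge1$ have total squared Frobenius norm $k\beta^2(2t+t^2)/a$. Also $\|\mathrm{Diag}(A)\|_F=O(\delta\sqrt n)$ with high probability, and (5) holds for any data. Given $\varepsilon'>0$, we can therefore choose $a$ and then $\delta$ so that, up to Frobenius errors $\varepsilon'\sqrt k$,
$$\tfrac dnS^*\approx P_1+\beta P_2,\qquad\tfrac dnS^o\approx p^{-1}P_1'+\beta P_2.$$
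Here $P_1,P_1',P_2$ are rank-$k$ projections, $P_2$ is orthogonal to the other two, and $\mathrm{tr}\,P_1P_1'=pk$.

Since $1/p>\beta>1$, the two groups of eigenvalues have changed order. By the Frobenius form of the Davis–Kahan theorem [19, Theorem 2] and the Hoffman–Wielandt inequality, $\frac dn\hat S$ is within $C_{\beta,r}\varepsilon'\sqrt k$ of $\beta P_1'+P_2$. As $\varepsilon'\to0$, the ratio of squared errors therefore approaches
$$\frac{\beta^2+1-2\beta p+(\beta-1)^2}{p^{-2}-1}.$$
As $\beta\uparrow1/p$, this tends to $1+r/(2-r)$. □

### A.8 Proof of Proposition 8

The Bai–Yin theorem bounds $\|S^*\|$. The columns of $H$ are i.i.d. and centered, with covariance
$$2\,\Sigma\circ\Sigma+(\mathbb Ez^4-3)(\Sigma^{1/2}\circ\Sigma^{1/2})^2.$$
This matrix has bounded absolute row sums, because $\Sigma^{1/2}\circ\Sigma^{1/2}$ is doubly stochastic. So the off-diagonal entries of $H^\top H$ have second moment $O(n)$. The diagonal entries have second moment $O(n^2)$, by the eighth-moment assumption. Hence $\mathbb E\|H\|^4\le\mathbb E\|H^\top H\|_F^2=O(n^3)$, and $X$ is standardized.

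Along subsequences on which the spectrum of $\Sigma$ converges, $S^*$ and the reference matrix have the same LSD and bounded norms [17]. Their ordered eigenvalues thus differ by $o_P(\sqrt n)$ in Euclidean norm. Convergence of second moments in Lemma 2 gives $\sum_{i\le k}(\lambda_i^o)^2=o_P(n)$ for $k=o(n)$. So keeping the top $k$ eigenvalues also costs only $o_P(\sqrt n)$. □

### A.9 Proof of Proposition 9

We may replace $S^o$ by $A-tI$. Let $(a_i,v_i)$ be the eigenpairs of $A$. Calibration lowers the squared error by exactly
$$\sum_{a_i<t}(t-a_i)\big(t-a_i+2\|Zv_i\|^2\big).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|Zv_i\|^2\le\big(\sqrt{a_i}+\|Wv_i\|\big)^2\le t\Big(1+\frac{\|Wv_i\|^2}{t-a_i}\Big).$$
The gain from calibration is therefore at most $3t^2n+2t\|W\|_F^2=5t^2n+o_P(n)$. By Lemma 2 and (12), the gain from correction is at least $c\theta^2n-o_P(n)=t^2n/c-o_P(n)$. □
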